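# Near-Optimal Sparse Fourier Representations via Faulty Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that a sparse Fourier representation of an arbitrary signal $\mathbf A$ of length $N$ can be found from non-adaptive samples even when almost half of the values are wrong. Each position is faulty independently with probability $\rho<1/2$, and an adversary writes arbitrary values in the faulty positions. For fixed $\rho$ and $\epsilon$, we find $O(B)$ terms whose squared error, measured against the *uncorrupted* signal, is at most $\frac{1-\rho}{1-2\rho}+\epsilon$ times that of the best $B$ terms. The constant $\frac{1-\rho}{1-2\rho}$ is optimal for every $\rho$. With exactly $B$ terms we obtain the factor $1+\epsilon$ up to fault rate $\Theta(\epsilon^2)$, which is also optimal. The time is polynomial in $B\log(N)\log(M)/(\epsilon(1-2\rho))$, where $M$ bounds the signal. We require $N/\log N$ to exceed a fixed power of $B/(\epsilon(1-2\rho))$.

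## 1. INTRODUCTION

A signal $\mathbf A$ on $\mathbb Z_N$ is a combination of the tones $\psi_\omega(t)=e^{2\pi i\omega t/N}$. Its $B$ largest terms form the best $B$-term representation $\mathbf R_{\rm opt}$, with error $\mathrm{opt}=\|\mathbf A-\mathbf R_{\rm opt}\|^2$. Gilbert, Guha, Indyk, Muthukrishnan and Strauss [7] proved that $B$ terms with error $(1+\epsilon)\mathrm{opt}$ can be found from non-adaptive samples in time $\mathrm{poly}(B\log(N)\log(M)/\epsilon)$. Their theorem assumes that every sample is correct. We remove that assumption.

Suppose that each position is faulty with probability $\rho$. We are not told which positions are faulty, and the values there are chosen by an adversary who knows the signal, the faulty positions and our algorithm. Put
$$\lambda=\frac{\rho}{1-2\rho}.$$
Our *main result*, Theorem 8, is a non-adaptive sampling algorithm that works for every $\rho<1/2$ and has cost of the same form as in [7]. It outputs

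- $B$ terms with error at most $(1+2\sqrt{2\lambda}+3\lambda+\epsilon)\,\mathrm{opt}$, and
- $O\big(B/(\epsilon(1-2\rho))^2\big)$ terms with error at most $(1+\lambda+\epsilon)\,\mathrm{opt}$.

As in [7], there is also an additive precision term. Nothing is assumed about the spectrum of $\mathbf A$, and no estimate of opt is supplied. Taking $\rho=0$ gives the theorem of [7], and its conclusion persists for all $\rho\le\epsilon^2/100$. A signal with exactly $B$ frequencies is recovered to working precision for every $\rho<1/2$.

Theorem 9 shows that both factors are forced, even for an algorithm that reads everything. With $o(N/\log N)$ terms, the factor $1+\lambda$ cannot be improved at all. With exactly $B$ terms, the best factor is $1+\Theta(\sqrt\lambda+\lambda)$.

The improvement is in fault tolerance, not speed. Our polynomial has large degree, and for $\rho=0$ the algorithms cited next are much faster.

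**Signal Processing.** With correct samples, the time in [7] has been made nearly linear in $B$ [8, 10]. The number of samples has been reduced to $O(B\log N)$ for constant $\epsilon$, given a noise estimate and polynomial dynamic range [13, 16]. See [5] for recent work in high dimension. The sublinear-time algorithms in [8, 10, 16] apply linear filters to at least $B$ samples at once. One large wrong value spoils such a filter, so their analyses give nothing once $\rho\gg1/B$. Treating the faults as part of the noise does not help, since their energy is unbounded.

**Mathematics and Uncertainty Principles.** Some restriction on the location of the faults is necessary. If $B$ divides $N$, a signal with $B$ frequencies can be supported on $N/B$ positions [6]. An adversary who chooses the positions can therefore erase it at rate $1/B$. A constant fraction of corruptions can be handled by $\ell_1$ minimization for sparse signals, under randomness assumptions on signs or supports [18, 19]. Those methods take time polynomial in $N$.

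**Theoretical Computer Science.** The closest work is that of Chen and De [4]. They recover Fourier-sparse functions on the torus and the Boolean cube under randomly located outliers of any rate below $1/2$. They assume that the correct values are *pointwise* close to an exactly sparse function, all of whose nonzero coefficients are large compared with that pointwise error. We treat every signal, measure the noise in $\ell_2$, and determine the optimal approximation factor. Under their assumptions, their algorithm uses fewer samples than ours. For low-degree polynomials with pointwise noise, see [15].

**Robust Statistics and Boosting.** Several of our ideas have antecedents. Random faults are a form of Huber's contamination [12]. Sample weights with a spectral constraint are used for regression on known features in [3], and mean estimation near rate $1/2$ is studied in [2]. Our weights and potential are those of maximum likelihood for the location and scale of a Student distribution [17]. Building a function by repeatedly repairing a violated correlation test is the method of [11, 20]. Finding such tests by Fourier sampling goes back to [9, 14]. What we add is that Student weights, with a scale that varies over time, certify the optimal factor against *all* sparse representations at once, and that this certificate can be built from samples.

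**Organization.** Section 2 fixes the model. Section 3 describes an ideal algorithm and proves the inequality behind it. Section 4 gives the sampling algorithm and the main theorem. Section 5 proves the lower bounds.

## 2. NOTATION AND PRELIMINARIES

We write $\mathbb E$ for the average over $t\in\mathbb Z_N$. Let $\langle F,G\rangle=\mathbb E F\overline G$, $\|F\|^2=\langle F,F\rangle$ and $\widehat F(\omega)=\langle F,\psi_\omega\rangle$. Norms of coefficient vectors are ordinary sums, so $\|\widehat F\|_2=\|F\|$. The restriction of a vector $x$ to a set $S$ is $x_S$.

We are given $M\ge2$ with $\|\mathbf A\|\le M$. As in [7], squared error $1$ counts as working precision, and any other precision is obtained by rescaling. Arithmetic, including evaluation of a tone, has unit cost.

Events occur in the following order.

1. The signal $\mathbf A$ is fixed.
2. Each position joins the *fault set* $\Omega$ independently with probability $\rho$.
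3. An adversary chooses any $\mathbf Y$ that agrees with $\mathbf A$ outside $\Omega$.
4. The algorithm tosses its coins and reads $\mathbf Y$ on a set determined by the coins and the parameters.

The adversary may leave values unchanged, so $\rho$ need only be an upper bound on the fault probability of each position.

We use the theorem of [7] through the following consequence (compare [1]).

**Lemma 1.** *Given sample access to $F$ with $|F|\le H$, and $0<\zeta,\xi<1\le H$, one can find a sparse vector $z$ with $\|z-\widehat F\|_\infty\le\zeta$, with probability $1-\xi$. The samples are non-adaptive, and the time is $\mathrm{poly}(H/\zeta,\log N,\log(1/\xi))$.*

*Proof.* Let $k=\lceil8H^2/\zeta^2\rceil$. If $k\ge N$, use the FFT. Otherwise apply [7], after rescaling, to get $k$ terms whose squared error exceeds the optimum by at most $\zeta^2/8$. Each reported coefficient has squared error at most $\zeta^2/8$, since it could otherwise be corrected. An unreported coefficient has energy at most $H^2/k+\zeta^2/8$, since it could replace the reported frequency of least true energy. So with probability $3/4$ all errors are at most $\zeta/2$. Repeat $O(\log(2/\xi))$ times and take medians of real and imaginary parts. ∎

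## 3. AN IDEAL ALGORITHM

### 3.1 Balancing

Given data $Z$, we seek a complex *center* $m(t)$ and a positive *scale* $p(t)$. We call $(m,p)$ a *state*. For a small $\delta>0$, a state defines
$$r=Z-m,\qquad q=|r|^2+\delta,\qquad u=\frac q{p+q},\qquad v=\frac p{p+q}=1-u.$$
One may think of $u(t)$ as our suspicion that position $t$ is faulty. Note that
$$up=vq,\qquad |vr|^2\le vq\le p. \tag{1}$$
Thus $u$ and $vr$ stay bounded however large the faulty values are.

**Lemma 2.** *At each position, for all $w\in\{0,1\}$, $h\in\mathbb C$ and $\eta>0$,*
$$(1-\eta)w|r|^2-w|r-h|^2\ \le\ 2\,\mathrm{Re}(vr\bar h)+\Big(\frac u\eta-w\Big)|h|^2+\eta(1-w-u)p+\eta\delta .$$

*Proof.* By (1), the quantity $(w-v)^2q/u$ equals $q-up$ if $w=1$, and $p-up$ if $w=0$. Hence
$$\frac{(w-v)^2|r|^2}{u}\le w|r|^2+\delta+(1-w-u)p.$$
The inequality of arithmetic and geometric means gives
$$2\,\mathrm{Re}\big((w-v)r\bar h\big)\le \eta\frac{(w-v)^2|r|^2}{u}+\frac u\eta|h|^2 .$$
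Insert both bounds in $w|r|^2-w|r-h|^2=2\,\mathrm{Re}(wr\bar h)-w|h|^2$. ∎

Let $w$ indicate the correct positions, and take $\eta=\rho/(1-\rho)$. The ideal algorithm finds a simple state for which $u-\rho$ and $vr$ are orthogonal to all simple functions. Since the faults are random, $1-w-\rho$ is nearly orthogonal to those functions too. For simple $h$, the right side of Lemma 2 then averages to almost zero. So on the correct positions, $m$ fits the data within a factor $1/(1-\eta)=1+\lambda$ of every simple competitor $m+h$. The algorithm never has to identify the faults.

### 3.2 Infeasible Aspects of Balancing

That outline is only motivation. Four issues remain.

- The state depends on the faults, so it must come from a small family fixed in advance.
- We can test only Fourier coefficients of bounded functions, and only approximately.
- The right accuracy depends on opt, which sampling cannot estimate.
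- The center $m$ is not sparse.

## 4. A FEASIBLE ALGORITHM

Let $0<\epsilon<1$ and let $C$ be a large absolute constant. Constants in $O(\cdot)$ do not depend on $C$, except in bounds on cost and output size. Put
$$D=\Big\lceil\frac{C}{\epsilon(1-2\rho)}\Big\rceil,\qquad \tau=D^{-5},\qquad \alpha=\rho+\tau,\qquad \eta=\frac\alpha{1-\alpha},\qquad \delta=\frac1{BD^{12}},$$
$$K=\frac{D^5}\delta,\qquad P=\frac{16K^4}{\tau\delta},\qquad \theta=\frac\delta{4P},\qquad J=\Big\lceil\theta^{-2}\ln\frac{4K^2P}\delta\Big\rceil .$$
All these numbers and their inverses are at most polynomial in $BD$. Since $\eta/(1-\eta)=\alpha/(1-2\alpha)$, we have
$$\lambda\le\frac{\epsilon D}C,\qquad \tau\le\eta<1,\qquad \frac\eta{1-\eta}\le\lambda+D^{-3},\qquad\frac1{1-\eta}\le D. \tag{2}$$

### 4.1 Balancing by Sampling

**Definition 1.** A state is *balanced* for $Z$ if

- **(B1)** $\mathbb E(u-\alpha)p\ge-\delta$;
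- **(B2)** $|\langle(u-\alpha)G,\psi_\omega\rangle|\le\delta$ for all $\omega$ and all $G\in\{1,m,|m|^2\}$;
- **(B3)** $\mathrm{Re}\langle vr,m\rangle\ge-\delta$;
- **(B4)** $|\langle vr,\psi_\omega\rangle|\le\delta$ for all $\omega$.

The procedure BALANCE$(Z)$ starts from $m=0$, $p=1$ and maintains $|m|\le K$ and $0<p\le P$. By (1), the six functions tested in Definition 1 are then bounded by $P$. Using Lemma 1, the procedure estimates all their Fourier coefficients, including their means, to within $\delta/4$.

A condition is *flagged* if the estimates violate it with $3\delta/4$ in place of $\delta$. A condition that is not flagged is true. If (B2) or (B4) is flagged at $\omega$, the estimate gives a phase $\nu\in\{\pm1,\pm i\}$ for which the true coefficient $c$ satisfies
$$\mathrm{Re}(\bar\nu c)\ge\frac{3\delta}{4\sqrt2}-\frac\delta4\ge\frac\delta4. \tag{3}$$

If nothing is flagged, BALANCE returns the state. Otherwise, if it has already made $J$ moves, it reports failure. Otherwise it makes the move belonging to the *first* flagged condition and tests again.

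| Flagged | Move | Direction |
|---|---|---|
| (B1) | $p\leftarrow p(1+\theta a)$ | $a=-p/P$ |
| (B2) | $p\leftarrow p(1+\theta a)$ | $a=(1-p/P)\,\mathrm{Re}(\bar\nu G\overline{\psi_\omega})/K^2$ |
| (B3) | $m\leftarrow m+\theta(p/P)(y-m)$ | $y=0$ |
| (B4) | $m\leftarrow m+\theta(p/P)(y-m)$ | $y=K\nu\psi_\omega$ |

The bounds on the state are preserved. The last two moves take convex combinations in the disc of radius $K$. In the first two, $|a|\le1$, and $x(1+\theta(1-x))\le1$ for $x\in[0,1]$.

A state is stored as its list of moves. Replaying the list evaluates $m(t)$ and $p(t)$ from $t$ alone. So a sample of a tested function at $t$ needs only the one value $Z(t)$. There are at most $18N$ possible moves. Hence all states that can occur, for any data, lie in one family $\mathcal C$ of size at most $(19N)^J$.

Until the proof of Theorem 8, we assume that all calls to Lemma 1 succeed.

### 4.2 Regular Fault Sets

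Let $e_0=\mathbf A-\mathbf R_{\rm opt}$ and $\gamma=\delta^2/(4P)$. The set $\Gamma=\{t:|e_0(t)|^2>\mathrm{opt}/\gamma\}$ has density at most $\gamma$. In the analysis we count these spikes as faults. Let $w$ be the indicator of the complement of $\Omega\cup\Gamma$, and put $f=1-w-\rho$.

**Lemma 3.** *If $N/\ln N$ exceeds a suitable fixed power of $BD$, then with probability at least $1-1/N$ over $\Omega$ the following hold for all $\omega$.*

- **(R1)** $|\langle fG,\psi_\omega\rangle|\le\delta$ *for all* $(m,p)\in\mathcal C$ *and* $G\in\{1,m,|m|^2,p\}$.
- **(R2)** $\mathbb Ew|e_0|^2\le(1-\rho+\delta)\,\mathrm{opt}$.
- **(R3)** $|\langle we_0,\psi_\omega\rangle-(1-\rho)\widehat{e_0}(\omega)|\le\delta\sqrt{\rm opt}$.

*Proof.* For a fixed $F$ with $|F|\le H$, Hoeffding's inequality applied to real and imaginary parts gives
$$\Pr\big[\,|\mathbb E(1_\Omega-\rho)F|>\zeta\,\big]\le4e^{-N\zeta^2/H^2}. \tag{4}$$

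For (R1), write $f=(1_\Omega-\rho)+1_{\Gamma\setminus\Omega}$. The second part contributes at most $\gamma P\le\delta/2$. For the first part, use (4) with $\zeta/H=\delta/(2P)$.

The other claims are trivial if $\mathrm{opt}=0$. Otherwise let $e'=e_0(1-1_\Gamma)$, so that $we_0=(1-1_\Omega)e'$. For (R2), apply (4) to $|e'|^2$ with $\zeta/H=\delta\gamma$. For (R3), apply it to $e'\overline{\psi_\omega}$ with $\zeta/H=\delta\sqrt\gamma/2$. By Cauchy–Schwarz, the remaining error satisfies $\|\widehat{e'}-\widehat{e_0}\|_\infty\le\sqrt{\gamma\,\mathrm{opt}}\le\delta\sqrt{\rm opt}/2$.

There are $N^{\mathrm{poly}(BD)}$ events, each with failure probability at most $4e^{-N/\mathrm{poly}(BD)}$. A union bound finishes the proof. ∎

Call such an $\Omega$ *regular*. This property does not involve $\mathbf Y$ or the coins. From now on, fix a regular $\Omega$ and any $\mathbf Y$.

### 4.3 Estimating the Spectrum

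A *round* is specified by a $B$-term representation $\mathbf Q$ and a number $\Delta>0$ such that
$$\|\mathbf A-\mathbf Q\|\le\sqrt{D\,\mathrm{opt}}+\Delta. \tag{5}$$
It runs BALANCE on $Z=(\mathbf Y-\mathbf Q)/\Delta$. If a state is returned, the round uses Lemma 1 to find $z$ with $\|z-\widehat m\|_\infty\le\delta$, and outputs $x=\widehat{\mathbf Q}+\Delta z$.

For the analysis, put
$$X=\frac{\mathbf A-\mathbf Q}\Delta,\qquad e=\frac{e_0}\Delta,\qquad b=X-e,\qquad V=1+\|e\|^2,\qquad W=\mathbb Ew|r|^2 .$$
Then $Z=X$ wherever $w=1$. The function $b=(\mathbf R_{\rm opt}-\mathbf Q)/\Delta$ has at most $2B$ terms, so (5) gives
$$\|\widehat b\|_1^2\le2B\|b\|^2=O(BDV). \tag{6}$$

**Lemma 4.** *Let a state in $\mathcal C$ be balanced. For every function $g$, and for both $h=g$ and $h=g-m$,*
$$(1-\eta)W\le\mathbb Ew|r-h|^2+\frac{7\delta}\tau\big(1+\|\widehat g\|_1\big)^2 .$$
*If $g=0$, condition (B4) is not needed.*

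*Proof.* Since $\alpha/\eta=1-\alpha$, we have
$$\frac u\eta-w=\frac{u-\alpha}\eta+f-\tau,\qquad 1-w-u=f-\tau-(u-\alpha).$$
Average Lemma 2 and discard the nonpositive terms containing $\tau$. This bounds $(1-\eta)W-\mathbb Ew|r-h|^2$ by
$$2\,\mathrm{Re}\langle vr,h\rangle+\frac1\eta\mathbb E(u-\alpha)|h|^2+\mathbb Ef|h|^2+\eta\,\mathbb E\big(f-(u-\alpha)\big)p+\eta\delta .$$
Let $\ell=1+\|\widehat g\|_1$. By (B3) and (B4), the first term is at most $2\delta\ell$.

Expanding $g$ in tones writes $|h|^2$ as the real part of a combination of the functions $\overline{\psi_\omega}$, $m\overline{\psi_\omega}$ and $|m|^2$. The moduli of the coefficients sum to at most $\ell^2$. So by (B2) and (R1), the second and third terms are at most $\delta\ell^2/\tau$ and $\delta\ell^2$. By (R1) and (B1), the last two terms total at most $3\delta$. ∎

The next lemma assumes no relation between $\Delta$ and opt. This is why we will not need to estimate opt.

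**Lemma 5.** *If a round outputs $x$, then every set $U$ of at most $2BD^2$ frequencies satisfies*
$$\|(\widehat{\mathbf A}-x)_U\|_2^2\le\lambda\,\mathrm{opt}+D^{-2}(\mathrm{opt}+\Delta^2).$$

*Proof.* Apply Lemma 4 with $h=b-m$. Where $w=1$ we have $r-h=e$. By (R2) and (6),
$$(1-\eta)W\le(1-\rho)\|e\|^2+O(D^{-6}V).$$
By (2), it follows that
$$W=O(DV),\qquad \eta W\le(1-\rho)\lambda\|e\|^2+O(D^{-3}V). \tag{7}$$

Now define
$$g=\frac1{1-\rho}\sum_{\omega\in U}\langle wr,\psi_\omega\rangle\psi_\omega .$$
Bessel's inequality gives $\|g\|^2\le4W=O(DV)$, so $\|\widehat g\|_1^2=O(BD^3V)$. We have $\langle wr,g\rangle=(1-\rho)\|g\|^2$. By (R1), $\mathbb Ew|g|^2\le(1-\rho)\|g\|^2+\delta\|\widehat g\|_1^2$. Therefore
$$\mathbb Ew|r-g|^2\le W-(1-\rho)\|g\|^2+\delta\|\widehat g\|_1^2 .$$
Lemma 4 with $h=g$ now gives $(1-\rho)\|g\|^2\le\eta W+O(D^{-4}V)$. By (7),
$$\|g\|^2\le\lambda\|e\|^2+O(D^{-3}V). \tag{8}$$

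It remains to compare $\widehat g$ with $(\widehat X-z)_U$. Write $wr=wb+we-wm$. Use (R1) for each term of $b$ and for $m$, and use (R3) for $e$. For $\omega\in U$ this gives
$$|\widehat g(\omega)-(\widehat X-z)(\omega)|=O\big(\delta(\|\widehat b\|_1+\|e\|+1)\big)=O(\delta\sqrt{BDV}).$$
The two vectors are therefore at $\ell_2$ distance $O(D^{-10}\sqrt V)$. Together with (8) and $\|g\|=O(\sqrt{DV})$, we get
$$\|(\widehat X-z)_U\|_2^2\le\lambda\|e\|^2+O(D^{-3}V)\le\lambda\|e\|^2+D^{-2}V .$$
Multiply by $\Delta^2$. ∎

### 4.4 Termination

**Lemma 6.** *In a round with $\Delta^2\ge\mathrm{opt}$, BALANCE does not report failure.*

*Proof.* Here (5) gives $\|X\|^2\le4D$. Consider the potential
$$\Phi=\mathbb E\big[\ln(p+q)-(1-\alpha)\ln p\big].$$
Initially $\Phi=\mathbb E\ln(1+\delta+|Z|^2)$. In every state, $p\le P$ and
$$1+\delta+|Z|^2\le2+2K^2+2|r|^2\le(4K^2/\delta)\,q .$$
So $\Phi$ can fall by at most $\ln(4K^2P/\delta)\le J\theta^2$ in total, whatever the faulty values are. We show that the move prescribed at any state in $\mathcal C$ lowers $\Phi$ by at least $\theta^2$. A $(J+1)$st move is then never called for.

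By concavity of the logarithm, and since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, a move of $p$ changes $\Phi$ by at most
$$-\theta\,\mathbb Ea(u-\alpha)+\theta^2 .$$
A move of $m$ by $d=\theta(p/P)(y-m)$ changes $\Phi$ by at most
$$\mathbb E\frac{-2\,\mathrm{Re}(r\bar d)+|d|^2}{p+q}\le-\theta\cdot\frac2P\,\mathrm{Re}\langle vr,y-m\rangle+\theta^2,$$
where we used $4K^2\le P$. In either case, call the coefficient of $-\theta$ the *gain*. It suffices to show that the gain is at least $2\theta=\delta/(2P)$.

*Move (B1).* The flag implies $\mathbb E(u-\alpha)p\le-\delta/2$, so the gain is at least $\delta/(2P)$.

In the remaining cases (B1) is true. Use $up\le p$ where $w=0$, and $up\le q$ where $w=1$. By (B1) and (R1),
$$\alpha\,\mathbb Ep\le\mathbb Eup+\delta\le\rho\,\mathbb Ep+W+3\delta,\qquad\text{so}\qquad \mathbb Ep\le\frac{W+3\delta}\tau . \tag{9}$$

*Move (B2).* Since $W\le(\|X\|+K)^2$, (9) gives $\mathbb Ep\le2K^2/\tau$. By (3) and the choice of $P$, the gain is at least
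$$\frac\delta{4K^2}-\frac{\mathbb Ep}P\ge\frac\delta{8K^2}\ge\frac\delta{2P}.$$

*Move (B3).* The flag implies $\mathrm{Re}\langle vr,m\rangle\le-\delta/2$, so the gain is at least $\delta/P$.

*Move (B4).* Now (B1)–(B3) are true. Lemma 4 with $h=-m$ gives $(1-\eta)W\le\|X\|^2+7\delta/\tau$, so $W=O(D^2)$. By (R1),
$$(1-\rho)\|m\|^2\le\mathbb Ew|m|^2+\delta\le2\|X\|^2+2W+\delta=O(D^2).$$
By (1) and (9), $\|vr\|^2\le\mathbb Ep=O(D^7)$. Hence $|\langle vr,m\rangle|=O(D^{9/2})$. On the other hand, (3) gives $\mathrm{Re}\langle vr,y\rangle\ge K\delta/4=D^5/4$. For large $C$ the gain is at least $1/P$. ∎

### 4.5 Pruning and Iteration

**Lemma 7.** *Let $B\le L\le N$, and suppose $\|(\widehat{\mathbf A}-x)_U\|_2\le d$ whenever $|U|\le B+L$. Let $\mathbf R_L$ be the representation given by the $L$ largest entries of $x$. Then*
$$\|\mathbf A-\mathbf R_L\|^2\le\begin{cases}\mathrm{opt}+2d\sqrt{2\,\mathrm{opt}}+3d^2,&L=B,\\[2pt] \mathrm{opt}+d^2/(1-\sqrt{B/L}),&L>B.\end{cases}$$

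*Proof.* Let $S$ be the $B$ optimal frequencies, $T$ the $L$ chosen ones, and $\kappa=\sqrt{B/L}$. Let $d_0,d_1,d_2$ be the norms of $\widehat{\mathbf A}-x$ on $S\cap T$, $T\setminus S$ and $S\setminus T$. Their squares sum to at most $d^2$. Put $a=\|\widehat{\mathbf A}_{T\setminus S}\|_2\le\sqrt{\rm opt}$ and $\mu=d_2+\kappa d_1$.

Since $|S\setminus T|\le\kappa^2|T\setminus S|$, the choice of $T$ gives $\|x_{S\setminus T}\|_2\le\kappa(a+d_1)$. Thus $\|\widehat{\mathbf A}_{S\setminus T}\|_2\le\mu+\kappa a$, and
$$\|\mathbf A-\mathbf R_L\|^2\le\mathrm{opt}+(\mu+\kappa a)^2-a^2+d_0^2+d_1^2 .$$
If $\kappa=1$, use $\mu\le\sqrt2d$. If $\kappa<1$, maximizing over $a$ and applying Cauchy–Schwarz gives
$$(\mu+\kappa a)^2-a^2\le\frac{\mu^2}{1-\kappa^2}\le\frac{d_2^2+\kappa d_1^2}{1-\kappa}.$$
Adding $d_0^2+d_1^2$ gives at most $d^2/(1-\kappa)$. ∎

**Theorem 8.** *There are an absolute constant $c_0$ and a non-adaptive sampling algorithm with the following property. Let $0\le\rho<1/2$, $0<\epsilon<1$ and*
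$$\frac N{\ln N}\ge\Big(\frac{2B}{\epsilon(1-2\rho)}\Big)^{c_0}.$$
*Fix any $\mathbf A$ with $\|\mathbf A\|\le M$. With probability at least $1-1/N$ over $\Omega$, the following holds for every $\mathbf Y$ that agrees with $\mathbf A$ outside $\Omega$. Given samples of $\mathbf Y$, with probability at least $3/4$ the algorithm outputs a $B$-term representation $\mathbf R$ and an $O\big(B/(\epsilon(1-2\rho))^2\big)$-term representation $\mathbf R'$ such that*
$$\|\mathbf A-\mathbf R\|^2\le\big(1+2\sqrt{2\lambda}+3\lambda+\epsilon\big)\,\mathrm{opt}+1,$$
$$\|\mathbf A-\mathbf R'\|^2\le\Big(\frac{1-\rho}{1-2\rho}+\epsilon\Big)\,\mathrm{opt}+1 .$$
*The time, and hence the number of samples, is polynomial in $B\log(N)\log(M)/(\epsilon(1-2\rho))$.*

*Proof.* The algorithm is as follows.

1. Set $\mathbf Q=0$ and $\Delta=M$.
2. Run a round. If BALANCE reports failure, go to step 4. Otherwise save the output $x$.
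3. If $\Delta>1$, replace $\mathbf Q$ by the representation given by the $B$ largest entries of $x$, halve $\Delta$, and return to step 2.
4. From the last saved $x$, output the $B$ largest terms as $\mathbf R$ and the $BD^2$ largest as $\mathbf R'$.

There are $O(J\log M)$ calls to Lemma 1, all with parameters known in advance. Give each call fresh coins and a small enough failure probability that all succeed with probability $3/4$. Their sample positions can be generated before any value is read. This proves non-adaptivity and the cost bound. By Lemma 3 we may assume that $\Omega$ is regular.

We check (5) by induction. It holds initially. After a successful round, Lemmas 5 and 7 apply with
$$d^2=\lambda\,\mathrm{opt}+D^{-2}(\mathrm{opt}+\Delta^2).$$
By (2), the new $\mathbf Q$ satisfies
$$\|\mathbf A-\mathbf Q\|\le\sqrt{\rm opt}+2d\le\Big(1+2\sqrt\lambda+\frac2D\Big)\sqrt{\rm opt}+\frac{2\Delta}D\le\sqrt{D\,\mathrm{opt}}+\frac\Delta2 .$$
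This is (5) for the next round.

The first round succeeds by Lemma 6. Let $\Delta$ belong to the last successful round. Either $\Delta\le1$, or the next round failed, in which case Lemma 6 gives $\Delta^2/4<\mathrm{opt}$. So for the last saved $x$,
$$d^2\le\lambda\,\mathrm{opt}+D^{-2}(5\,\mathrm{opt}+1).$$
Lemma 7 with $L=B$ and with $L=BD^2$ bounds the two errors by
$$(1+2\sqrt{2\lambda}+3\lambda)\,\mathrm{opt}+O(D^{-1})(\mathrm{opt}+1)$$
and
$$(1+\lambda+2\lambda/D)\,\mathrm{opt}+O(D^{-2})(\mathrm{opt}+1).$$
Since $1/D$ and $\lambda/D$ are at most $\epsilon/C$, the theorem follows. ∎

Three consequences are immediate.

- Taking $L=4B$ in the last step gives the factor $1+2\lambda+\epsilon$ with only $4B$ terms.
- If $\rho\le\epsilon^2/100$, then $2\sqrt{2\lambda}+3\lambda\le\epsilon/2$. Running the algorithm with $\epsilon/2$ gives $B$ terms and the factor $1+\epsilon$.
- For $\rho=0$ the hypothesis on $N$ loses nothing, since when it fails an FFT meets the time bound.

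## 5. ASSESSING THE APPROXIMATION FACTOR

**Theorem 9.** *Fix $B\ge1$ and $0<\rho<1/2$, and let $N\to\infty$. For each claim below there are a random signal and an adversary such that, for every algorithm that reads all of $\mathbf Y$, the claim holds with probability at least $1/2-o(1)$.*

1. *An output with $o(N/\log N)$ terms has error at least $(1+\lambda-o(1))\,\mathrm{opt}$.*
2. *An output with $B$ terms has error at least $\big(1+\frac12\sqrt{\rho/(1-\rho)}-o(1)\big)\,\mathrm{opt}$.*

*Proof.* Let $\beta=\rho/(1-\rho)$. Let $H$ contain each position independently with probability $\beta$, and let $\sigma$ be a random sign. For a fixed $\mathbf A_0$ chosen below, put $\mathbf A=\mathbf A_0+\sigma1_H$. On $\Omega$ the adversary writes $\mathbf A_0-\sigma$.

Given either value of $\sigma$, the entries of $\mathbf Y-\mathbf A_0$ are independent and equal $1,-1,0$ with probabilities $\rho,\rho,1-2\rho$. So the output $\mathbf R$ is independent of $\sigma$.

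Write $1_H=\beta+n$. By Hoeffding's inequality, with probability $1-o(1)$ we have $\|\widehat n\|_\infty^2=O(\log(N)/N)$ and $\|n\|^2=\beta(1-\beta)+o(1)$. Then $|\langle G,n\rangle|=o(\|G\|)$ for every $G$ with $o(N/\log N)$ terms. So, uniformly over representations of the allowed size,
$$\|\mathbf A-\mathbf R\|^2=(1+o(1))\big(\|\mathbf A_0+\sigma\beta-\mathbf R\|^2+\beta(1-\beta)\big). \tag{10}$$

For claim 1, take $\mathbf A_0=0$. By (10), $\mathrm{opt}=\beta(1-\beta)+o(1)$. With probability at least $1/2$ we have $\sigma\,\mathrm{Re}\,\widehat{\mathbf R}(0)\le0$. The error is then at least $\beta^2+\beta(1-\beta)-o(1)=\beta-o(1)$. The ratio is at least $1/(1-\beta)-o(1)=1+\lambda-o(1)$.

For claim 2, take $\mathbf A_0=\sqrt\beta(\psi_0+\psi_1)+2\sum_{\omega=2}^B\psi_\omega$. Then $\mathbf A_0+\sigma\beta$ has $B+1$ terms. Its smallest term is at frequency $1$ if $\sigma=1$, and at frequency $0$ if $\sigma=-1$. In both cases $\mathrm{opt}\le2\beta+o(1)$, and the two smallest energies differ by at least $2\beta^{3/2}-\beta^2\ge\beta^{3/2}$.

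Consider the first of the frequencies $0,\dots,B$ that $\mathbf R$ omits. With probability at least $1/2$ it does not carry the smallest term. By (10), the error then exceeds opt by at least $\beta^{3/2}-o(1)$. ∎

Scaling these signals makes the additive precision negligible. So the constant $\frac{1-\rho}{1-2\rho}$ in Theorem 8 is sharp, and the excess $2\sqrt{2\lambda}+3\lambda$ is sharp up to an absolute constant. In particular, $B$ terms cannot achieve $1+\epsilon$ once $\rho>4\epsilon^2$. At $\rho=1/2$, the first construction makes two opposite constant signals indistinguishable, so no finite factor is possible.

## 6. CONCLUSION

Sparse Fourier approximation by non-adaptive sampling survives every fault rate below one half. The exact price in squared error is the factor $(1-\rho)/(1-2\rho)$, and it is attained in time polynomial in $B$ and $\log N$.

Three questions remain open here. Can the time be nearly linear in $B$ at a constant fault rate? What is the exact factor when only $B$ terms may be output? Can the same factors be achieved when the faulty values are chosen after the sample set is revealed?
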